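# Exact Primal Decomposition for Distributed MILPs with a Fixed Number of Coupling Constraints: Data-Independent Convergence Time and a Matching Lower Bound on Trees

Claude

*Autonomous unpublished manuscript*

Abstract— **We study Mixed-Integer Linear Programs (MILPs) in which $N$ agents share a fixed number $S$ of resources. Camisa and Notarstefano showed that, over asynchronous and unreliable networks, an optimal allocation for a restricted convexification, and from it a feasible mixed-integer solution, are reached after an unspecified finite time with messages of $\Theta(N)$ numbers. We give a deterministic algorithm for the same networks that only needs the convexification to be feasible. It ends after $O((\log(NL)/\log m)^S)$ network-wide aggregations of $O(m)$ numbers, whatever the numerical data. Here $L$ bounds the number of extreme local options, $m\ge\log^5(NL)$ is arbitrary, and local computation is not counted. We then prove that the exponent $S$ cannot be lowered. On suitable trees of depth $O(m)$, and for $N$ not too small, every randomized algorithm that finds an exact optimal allocation with such messages needs the same order of time. This holds even if each agent has a single binary variable.**

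## I. Introduction

Energy management, task assignment and cooperative predictive control lead to MILPs in which many agents compete for a few resources. Such problems are solved repeatedly and under deadlines. It therefore matters how many communication rounds an algorithm needs, and how this number depends on the length of the messages.

In [2], a feasible solution is recovered from a convexified problem with restricted coupling constraints. The restriction is made adaptive in [3]. The primal decomposition method of [4] uses a smaller a-priori restriction than [2] and approaches an optimal allocation asymptotically. Our starting point is [1, Theorem 4.4], by which constraint generation and exchange reach an *exact* optimal allocation in finite time over jointly strongly connected digraphs. That theorem gives no bound on the time. It uses messages of order $N$ constraints, and it requires a unique convexified solution and two sufficiently large parameters.

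Outside the network setting, Linear Programs (LPs) with few coupling constraints are solved by multidimensional and parametric search [5]–[8]. For fixed $S$, the shared-memory algorithm of [8] takes $O((T_{\max}\log N)^{S+1})$ parallel steps, where $T_{\max}$ is the cost of a local optimization. For LPs with $d$ *common* variables and $n$ constraints, this technique gives $O(k^{d-1})$ passes with memory about $n^{1/k}$ [9]. There the power is avoidable: by adapting Clarkson's method, [10] obtains $O(dk)$ passes or rounds, together with a lower bound linear in $k$. Communication bounds that depend on the bit length of the data are studied in [11].

This paper makes two contributions. Let $S$ be fixed and let $k=\max\{1,\log(NL)/\log m\}$.

First, we strengthen [1, Theorem 4.4]. For $m\ge\log^5(NL)$, each agent obtains its part of an optimal allocation and of a feasible solution after $O(k^S)$ aggregations of $O(m)$ numbers (Theorem 4.3). Neither uniqueness nor large parameters are needed. Finite-time convergence holds with messages of polylogarithmically many numbers. With messages of $O(N+\log^5(NL))$ numbers, the time is at most $O(\log^{S+5}(NL))$ times the time needed to flood the network.

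Second, we prove a lower bound of $\Omega(Dk^S)$ steps on trees of depth $O(D)$, for $D\le m$, $N\ge Dk^S$ and large $k$ (Theorem 5.1). It holds for all randomized algorithms that compute an exact optimal allocation, and it matches our algorithm. Thus the improvement from [9] to [10] has no analogue for coupling constraints. We know of no earlier superlinear lower bound in $k$ for this problem.

The algorithm combines known geometric tools, credited below. The main new idea is the construction behind the lower bound, in which each further resource multiplies the number of rounds by $\Omega(k)$.

Section II gives the set-up. Sections III and IV describe and analyze the algorithm, and Section V proves the lower bound.

## II. Problem Set-up and Preliminaries

Agents $1,\dots,N$ communicate over a time-varying digraph with edge set $\mathcal E^t$. They do not know the time $t$.

*Assumption 2.1:* For every $t$, the digraph with edge set $\bigcup_{\tau\ge t}\mathcal E^\tau$ is strongly connected. □

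A *flood* is a time interval that contains a time-respecting path from every agent to every other one. Under Assumption 2.1, a finite flood starts at every time. The network has *flooding time* $\Delta$ if any $\Delta$ consecutive steps form a flood.

The problem to be solved is
$$\min\ \sum_{i=1}^N c_i^\top x_i\quad\text{subj. to}\quad\sum_{i=1}^N A_ix_i\le b,\qquad x_i\in X_i\ \ \forall i. \tag{1}$$
Here $b\in\mathbb R^S$, and $X_i=P_i\cap(\mathbb Z^{Z_i}\times\mathbb R^{R_i})$ is nonempty, with $P_i$ a compact polyhedron. Given a restriction $\sigma\ge0$, let $\bar b=b-\sigma$. The convexified problem is
$$f^\star=\min\ \sum_{i=1}^N c_i^\top z_i\quad\text{subj. to}\quad\sum_{i=1}^N A_iz_i\le\bar b,\qquad z_i\in\operatorname{conv}(X_i)\ \ \forall i. \tag{2}$$

Let $V_i$ be the vertex set of the polytope $\{(c_i^\top z,A_iz):z\in\operatorname{conv}(X_i)\}$. We write its elements as $v=(v^c,v^A)$. Each is the image of a point of $X_i$. Let $L\ge2$ be an upper bound on all $|V_i|$. If $P_i$ has $e_i$ inequalities and each integer variable takes at most $u_i$ values, then $|V_i|\le u_i^{Z_i}e_i^{R_i}$. So $\log L$ can be taken polynomial in the size of a local problem.

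Agent $i$ knows its index, its own $c_i,A_i,X_i$, and $N,L,b,\sigma$. We assume $N\ge2$. Logarithms are in base 2, and implied constants depend only on $S$ unless stated otherwise.

### A. Primal Decomposition and Duality

Let $p_i(y_i)=\min\{c_i^\top z:A_iz\le y_i,\ z\in\operatorname{conv}(X_i)\}$, with $\min\emptyset=+\infty$. An *optimal allocation* is an optimal solution of the master problem
$$\min\ \sum_{i=1}^Np_i(y_i)\quad\text{subj. to}\quad\sum_{i=1}^Ny_i=\bar b, \tag{3}$$
whose value is $f^\star$. The penalized master problem of [1] has the same solutions once its penalty is large enough, by [1, Lemma 2.3].

If (2) is feasible, LP duality gives $f^\star=\max_{\mu\ge0}\psi(\mu)$, where
$$\psi(\mu)=\sum_{i=1}^N\min_{v\in V_i}(v^c+\mu^\top v^A)-\mu^\top\bar b .$$

### B. Recovery of a Mixed-Integer Solution

As in [1], [4], agent $i$ turns an allocation $y_i$ into a decision $x_i$ by solving
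$$\operatorname{lex-min}\ (\varphi_i,\ c_i^\top x_i)\quad\text{subj. to}\quad A_ix_i\le y_i+\varphi_i\mathbf 1,\quad x_i\in X_i,\quad\varphi_i\ge0. \tag{4}$$
Let $A_i^s$ be row $s$ of $A_i$, and let $\underline a_i^s=\min_{x\in X_i}A_i^sx$. Following [4], set
$$\sigma_i^s=\min\Big\{\min_{x\in X_i}\max_{s'}\,(A_i^{s'}x-\underline a_i^{s'}),\ \ \max_{x\in X_i}\,(A_i^sx-\underline a_i^s)\Big\}. \tag{5}$$

*Assumption 2.2:* Problem (2) is feasible, and $\sigma^s\ge S\max_i\sigma_i^s$ for all $s$. □

The restrictions of both [1] and [4] satisfy this inequality.

## III. A Distributed Algorithm with Bounded Convergence Time

Fix an integer $m\ge\log^5(NL)$ and set
$$k=\max\Big\{1,\frac{\log(NL)}{\log m}\Big\},\qquad r=\big\lceil m^{1/(5S^2+15)}\big\rceil .$$
The algorithm runs in *phases*. In a phase, every agent supplies an item, the items are merged two at a time in any order, and all agents receive the same result. Between phases, they perform the same deterministic computation on the results received so far.

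### A. Generated Constraints and Summaries

For $\pi\in\mathbb R^S$, let $v_i(\pi)$ be the lexicographically smallest minimizer of $v^c+\pi^\top v^A$ over $V_i$. One phase computes $\sum_iv_i(\pi)$, and hence the affine function
$$\psi_\pi(\mu)=\sum_i\big(v_i^c(\pi)+\mu^\top v_i^A(\pi)\big)-\mu^\top\bar b\ \ge\ \psi(\mu).$$
For a finite set $W$, let $\psi_W=\min_{\pi\in W}\psi_\pi$. We say that $W$ *certifies* a nonempty set $\Omega\subseteq\mathbb R_+^S$ if $\sup_\Omega\psi_W=\sup_\Omega\psi$.

Each pair $v,v'\in V_i$ with $v^A\ne v'^A$ defines a *tie hyperplane* $\{\mu:(1,\mu)^\top(v-v')=0\}$. Counted with repetition, there are at most $NL^2$ of them.

A *cell* of a $d$-dimensional affine space is an intersection of at most $d+1$ closed half-spaces with nonempty interior. A hyperplane *crosses* a cell if it meets its interior. We use the cutting theorem.

*Lemma 3.1 ([12], [13]):* For every finite weighted family of hyperplanes in $\mathbb R^d$ and every $r\ge1$, the space can be covered by $O(r^d)$ cells, each crossed by at most a fraction $1/(2r)$ of the total weight. The implied constant depends only on $d$. □

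The next lemma is the halving technique of [14], [15].

*Lemma 3.2:* Let the agents jointly hold a multiset $\mathcal H$ of at most $NL^2$ hyperplanes in a space of dimension at most $S$. One phase, with items of $O(r^3\log^4(NL))$ numbers, computes a weighted subfamily of total weight $|\mathcal H|$, called a *summary*. For every cell, the weight that crosses it differs by at most $|\mathcal H|/(2r)$ from the number of members of $\mathcal H$ that cross it. □

*Proof:* Let $s=\lceil Cr^3\log^3(NL)\rceil$ with $C$ large. A block of level $j$ consists of $s$ hyperplanes of weight $2^j$. An item has at most one block of each level, and fewer than $s$ further hyperplanes of weight one. To create or merge items, group the latter into blocks of level zero. Then, while two blocks have the same level $j$, replace them by one block of level $j+1$ as follows.

Pair the $2s$ hyperplanes and keep one from each pair. Crossing is a semialgebraic relation of bounded complexity, so cells induce only $s^{O(1)}$ subsets of these hyperplanes [16, Ch. 10]. By Hoeffding's inequality and a union bound, some choice changes every crossing weight by $O(2^j\sqrt{s\log s})$. Take the first such choice.

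The total weight is preserved. There are $O(\log(NL))$ levels, and at most $|\mathcal H|/(2^{j+1}s)$ replacements occur at level $j$. The total error is thus $O(|\mathcal H|\log(NL)s^{-1/3})$, which is at most $|\mathcal H|/(2r)$ for large $C$. ∎

### B. Description of the Algorithm

The routine below takes an affine subspace $\Phi\subseteq\mathbb R^S$ for which $\Omega=\Phi\cap\mathbb R^S_+$ is nonempty. Interiors are relative to $\Phi$.

---

**Routine** SEARCH$(\Phi)$

**Initialization:** $W=\emptyset$, $f=-\infty$, $\Sigma=\Phi$.

**Evolution:** repeat the following steps.

1. Let $\mathcal H$ consist of the traces on $\Phi$ of the tie hyperplanes that meet $\Sigma$ and do not contain $\Phi$. Compute a summary of $\mathcal H$ (one phase).
2. If $\mathcal H$ is empty, choose $\pi\in\Sigma$, compute $\psi_\pi$ (one phase), and **return** $W\cup\{\pi\}$.
3. Apply Lemma 3.1 to the summary. In parallel, call SEARCH$(\Phi')$ for every hyperplane $\Phi'$ of $\Phi$ that bounds a cell and meets $\Omega$. For each returned set $W'$, add $W'$ to $W$ and replace $f$ by $\max\{f,\sup_{\Phi'\cap\Omega}\psi_{W'}\}$.
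4. Let $\mathcal K=\{\mu\in\Omega:\psi_W(\mu)>f\}$. If $\mathcal K$ is empty, **return** $W$. Otherwise choose a cell $\mathcal C$ with $\mathcal K\subseteq\operatorname{int}\mathcal C$, and replace $\Sigma$ by $\Sigma\cap\operatorname{int}\mathcal C$.

---

Parallel calls share their phases by concatenating their items.

To pass from prices to an allocation, we use a batched Carathéodory reduction in the spirit of [17]. Some agents are *closed*, meaning that they have been assigned a vertex $\hat v_i\in V_i$. Let $v_0$ be the sum of these vertices. The other agents are partitioned into *batches* $E$. With $v_E(\pi)=\sum_{i\in E}v_i(\pi)$, consider the LP
$$\begin{aligned}\min_{\lambda\ge0}\quad&v_0^c+\sum_E\sum_{\pi\in W}\lambda_{E,\pi}v_E^c(\pi)\\ \text{subj. to}\quad&v_0^A+\sum_E\sum_{\pi\in W}\lambda_{E,\pi}v_E^A(\pi)\le\bar b,\qquad\sum_{\pi\in W}\lambda_{E,\pi}=1\ \ \forall E.\end{aligned} \tag{6}$$

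---

**Distributed Algorithm** DiP-SEARCH-MILP

1. Compute $W=$ SEARCH$(\mathbb R^S)$.
2. Find a basic optimal solution of (6) for the single batch $\{1,\dots,N\}$. Delete from $W$ the prices of weight zero.
3. Close every batch $E$ that has only one positive weight $\lambda_{E,\pi}$, by setting $\hat v_i=v_i(\pi)$ for $i\in E$.
4. If some remaining batch is not a singleton, split each remaining batch $E$ into at most $r$ batches of size at most $\lceil|E|/r\rceil$. Compute all $v_E(\pi)$ (one phase), find a basic optimal solution of (6), and go to step 3.
5. For each remaining batch $\{i\}$, set $\hat v_i=\sum_\pi\lambda_{\{i\},\pi}v_i(\pi)$. Every agent sets
$$y_i=\hat v_i^A+\frac1N\Big(\bar b-\sum_j\hat v_j^A\Big)$$
and computes $x_i$ from (4).

---

The vector in parentheses is the slack in (6), so all agents know it.

*Comparison with earlier work.* The recursion on hyperplanes is Megiddo's [5]. It is applied to Lagrangian duals in [7], [8] and combined with small geometric samples in [9]. In contrast with [1], the prices at which constraints are generated are chosen by counting tie hyperplanes, which makes the time independent of the numerical data. This has a local cost. Each agent must be able to list its own set $V_i$, which the routine of [1] is designed to avoid. Our bounds concern communication only.

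### C. Routine for a Phase

*Proposition 3.3:* Suppose that items consist of $O(m)$ numbers.

(i) Under Assumption 2.1, for any integer $1\le\nu\le N$, phases can be executed with messages of $O(\nu m)$ numbers, using $\lceil N/\nu\rceil$ floods per phase.

(ii) Suppose that the agents are given a rooted spanning tree of depth $D$, each link of which delivers in each direction at least once in any $B$ consecutive steps. Then messages of $O(m)$ numbers and $2DB$ steps per phase suffice. □

*Proof:* (i) Split the agents by index into $\lceil N/\nu\rceil$ groups of size at most $\nu$. Each agent repeatedly sends a state made of:

- a counter $(\tau,j)$, indicating the phase and the group;
- the result of phase $\tau-1$;
- the merge of the phase-$\tau$ items of groups $1,\dots,j-1$;
- the phase-$\tau$ items of group $j$ that it knows, labelled by owner.

A receiver adopts a state with a lexicographically larger counter, unites the item sets if the counters are equal, and ignores smaller counters. Whenever it belongs to the current group, it inserts its own item. When it has all items of the group, it merges them in index order and advances the counter, moving to $(\tau+1,1)$ after the last group.

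By induction, states with equal counters contain equal merges. No counter enters phase $\tau+1$ before every agent has contributed to phase $\tau$, so nobody misses a result. Now suppose that all counters are at least $(\tau,j)$. Along a time-respecting path from a member of group $j$, either its item or a larger counter is carried. Hence after one flood all counters exceed $(\tau,j)$.

(ii) An agent that has the current merges of all its children merges them with its own item. It sends the outcome repeatedly to its parent, labelled with the phase. The result at the root is passed down in the same way. Each direction takes at most $DB$ steps. ∎

## IV. Analysis of DiP-SEARCH-MILP

We analyze the two parts of the algorithm in turn, under Assumption 2.2.

*Lemma 4.1:* SEARCH$(\Phi)$ is well defined. It returns a set that certifies $\Omega$ after $O(k^{\dim\Phi})$ phases, with items of $O(m)$ numbers. □

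*Proof:* We use induction on $d=\dim\Phi$. For $d=0$, the multiset $\mathcal H$ is empty and no recursive call is made. With $\mathcal K$ as in step 4, we maintain three invariants:

- $f\le\sup_\Omega\psi$;
- $\mathcal K\subseteq\Sigma$;
- $\Sigma$ is nonempty and convex.

They hold initially. By induction, each value compared with $f$ in step 3 equals $\sup_{\Phi'\cap\Omega}\psi$, so the first invariant persists.

The set $\mathcal K$ is convex and can only shrink. After step 3, it misses every hyperplane that bounds a cell. If it is nonempty, take a cell that contains one of its points. By convexity, all of $\mathcal K$ lies in the interior of that cell. Thus step 4 is possible and preserves the other two invariants.

If the routine returns in step 4, then $\psi\le\psi_W\le f\le\sup_\Omega\psi$ on $\Omega$, as required. Suppose it returns in step 2. Then every tie hyperplane contains $\Sigma$ or misses it. Hence all comparisons between vertices of the same agent, including ties, have constant outcome on $\Sigma$. It follows that $\psi_\pi=\psi$ on $\Sigma\supseteq\mathcal K$. On $\Omega\setminus\mathcal K$ we have $\psi_W\le f$. So $W\cup\{\pi\}$ certifies $\Omega$.

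By Lemmas 3.1 and 3.2, at most $|\mathcal H|/r$ members of $\mathcal H$ cross the chosen cell. Step 3 is therefore executed at most $k'=1+\log(NL^2)/\log r=O(k)$ times. The number $T_d$ of phases satisfies $T_0=2$ and $T_d\le k'(1+T_{d-1})+2$, so $T_d=O(k^d)$.

At most $O(r^{S^2})$ calls are active together. Items thus have $O(r^{S^2+3}\log^4(NL))=O(m^{1/5}m^{4/5})$ numbers. ∎

*Lemma 4.2:* Steps 2–5 of the algorithm take $O(k)$ phases, with items of $O(m)$ numbers. They produce points $\hat v_i\in\operatorname{conv}(V_i)$ with $\sum_i\hat v_i^c=f^\star$ and $\sum_i\hat v_i^A\le\bar b$. For all but at most $S$ agents, $\hat v_i\in V_i$. □

*Proof:* The dual of the first instance of (6) is $\max_{\mu\ge0}\psi_W(\mu)$, whose value is $f^\star$ by Lemma 4.1. Deleting unused prices, closing batches and splitting batches keep the current solution feasible at the same cost. Every feasible solution of (6) gives one of (2) with the same cost. Hence all instances of (6) have value $f^\star$.

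With $e$ batches, (6) has $e+S$ constraints besides nonnegativity. A basic solution therefore has at most $e+S$ positive weights. So $|W|\le S+1$ after step 2, and at most $S$ batches survive step 3. Each phase thus sums $O(r)$ numbers, and only singletons remain after $\lceil\log N/\log r\rceil$ phases. ∎

### A. Convergence Result

Let $f^{\rm MILP}$ be the optimal cost of (1), let $\mu^\star$ be any maximizer of $\psi$ on $\mathbb R^S_+$, and let $\chi=\max_i\max_{x,x'\in X_i}c_i^\top(x-x')$.

*Theorem 4.3:* Fix $S$, let Assumptions 2.1 and 2.2 hold, and let $m\ge\log^5(NL)$. There is a finite time $T$ by which every agent running DiP-SEARCH-MILP has computed its pair $(y_i,x_i)$ and knows that it is final. Moreover:

(i) $(y_1,\dots,y_N)$ is an optimal allocation.

(ii) $(x_1,\dots,x_N)$ is feasible for (1), and
$$\sum_ic_i^\top x_i\le f^\star+S\chi\le f^{\rm MILP}+\sigma^\top\mu^\star+S\chi .$$

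(iii) The algorithm uses $O(k^S)$ phases. For any $1\le\nu\le N$, it can run with messages of $O(\nu m)$ numbers, and then $T=O(\Delta\lceil N/\nu\rceil k^S)$ if the network has flooding time $\Delta$.

(iv) In the setting of Proposition 3.3(ii), it can run with messages of $O(m)$ numbers and $T=O(DBk^S)$. □

*Proof:* Finiteness, (iii) and (iv) follow from Lemmas 4.1 and 4.2 and Proposition 3.3. Every agent follows the same computation, so it recognizes the last phase. It then only relays its state.

We have $\sum_iy_i=\bar b$ and $y_i\ge\hat v_i^A$. Hence $\sum_ip_i(y_i)\le\sum_i\hat v_i^c=f^\star$, which proves (i).

For (ii) we argue as in [4]. If $\hat v_i\in V_i$, then (4) gives $A_ix_i\le y_i$ and $c_i^\top x_i\le\hat v_i^c$. Each of the other agents has $c_i^\top x_i\le\hat v_i^c+\chi$ and $y_i\ge\underline a_i$. Thus its $\varphi_i$ is at most the first term in (5), and $A_i^sx_i-y_i^s$ is at most both $\varphi_i$ and the second term. Since there are at most $S$ such agents, $\sum_iA_ix_i\le\bar b+\sigma=b$ and the cost is at most $f^\star+S\chi$. Finally, weak duality for (1) gives $f^{\rm MILP}\ge\psi(\mu^\star)-\sigma^\top\mu^\star$. ∎

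*Remark 4.4 (Choice of parameters):* Take $m=\lceil\log^5(NL)\rceil$. With $\nu=1$, finite-time convergence holds with messages of $O(\log^5(NL))$ numbers. With $\nu=\lceil N/m\rceil$, messages have $O(N+m)$ numbers and $T=O(\Delta\log^{S+5}(NL))$. One more flood then gives every agent the whole allocation, as in [1]. If instead $m\ge(NL)^\delta$, then $O(\delta^{-S})$ phases suffice for any $0<\delta\le1$. □

*Remark 4.5 (Word length):* Messages contain only counters, indices, and sums or differences of vertices. If the vertices have integer entries of $\ell$ bits, every transmitted number has $O(\ell+\log(NL))$ bits. □

## V. A Matching Lower Bound

In this section the network is a fixed, synchronous and reliable tree. In each step, every agent sends a string of $m$ *bits* to each neighbor. Local computation is unlimited, and shared randomness is allowed. An algorithm *solves* an instance in time $T$ if, with probability at least $1/2$, the vectors $y_i$ output by the agents after $T$ steps form an optimal allocation. The restriction $\sigma$ may be given by any rule that depends only on the $A_i$ and $X_i$, such as those of [1], [4].

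*Theorem 5.1:* For every $S\ge1$ there are $c,C>0$ with the following property. Let $L\ge2$, $m\ge\log(NL)$ and $1\le D\le m$. Suppose that $k=\log(NL)/\log m\ge C$ and $N\ge Dk^S$. Then there are a tree on $N$ agents of depth at most $D+1$, and a family of instances with $|V_i|\le L$, such that every algorithm that solves all of them in time $T$ has
$$T\ge c\,D\,k^S .$$
In these instances, (2) has a unique optimal solution, and the entries of $c_i,A_i,\bar b$ are integers of $O(\log^S(NL))$ bits. For $L=2$, each agent has at most one binary variable. □

By Remark 4.5, the messages in Theorem 4.3(iv) have $m^{O(1)}$ bits on such instances. Replacing $m$ by a fixed power changes $k$ by a constant factor, so the two theorems match.

The proof composes two problems so that the answer to the first selects the only meaningful copy of the second among many decoys. The first problem has one price fewer than the second, and the composition adds no price. Hence many problems with $d-1$ prices can be chained inside one problem with $d$ prices.

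The information argument follows the tradition of round elimination [18], used for LPs in [10]. Hiding a correlated instance among independent decoys is an idea familiar from [19], [20]. We prove all that we need.

### A. Games and Their Composition

Let $q=2h+1\ge3$ and $Q=\{-h,\dots,h\}$. A *game of dimension* $d\ge0$ has finitely many players $p$, each with public data $n_p\ge1$, $\alpha_p\in\mathbb Z^d$ and $\beta_p\in\mathbb Z$. Its random *outcome* consists of a secret $J$ uniform on $Q$, a point $\mu\in\mathbb R^d$, and a list $\Theta_p$ of $n_p$ real thresholds for each player. Player $p$ sees only $\Theta_p$. Put
$$\zeta_p=\sum_{\theta\in\Theta_p}\operatorname{sign}(\alpha_p^\top\mu-\theta).$$
An outcome is *regular* if
$$|\alpha_p^\top\mu-\theta|\ge1\ \ \forall p,\ \forall\theta\in\Theta_p,\qquad\sum_p\zeta_p\alpha_p=0,\qquad\sum_p\zeta_p\beta_p=2J. \tag{7}$$

We need two notions of magnitude. Both are positive integers, and the bounds must hold for all outcomes. A game has *size* $g$ if all $\beta_p\neq0$ and
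$$\sum_pn_p,\quad\|\alpha_p\|_1,\quad|\beta_p|,\quad|\theta|,\quad\|\mu\|_\infty\ \le\ g .$$
For $d\ge1$, separate the last coordinate by writing $\alpha_p=(\alpha_p^\circ,\gamma_p)$ and $\mu=(\mu^\circ,\mu_d)$. The game has *scale* $\rho$ if all $\gamma_p\ne0$ and
$$\begin{gathered}\|\alpha_p^\circ\|_1\le\rho|\gamma_p|,\qquad|\theta|\le\rho^2|\gamma_p|\ \ (\theta\in\Theta_p),\\ \|\mu^\circ\|_\infty\le\rho,\qquad|\mu_d|\le\rho^2,\qquad\sum_pn_p(|\beta_p|+|\gamma_p|)\le5q\rho .\end{gathered}$$

The *elementary game* has two players, with $\beta_1=2$, $\beta_2=-1$ and $\mu=0$. If $d\ge1$, then $\alpha_1=-\alpha_2$ is the last unit vector. Both lists have $h+J$ entries $-1$ and $h-J$ entries $+1$. Thus $\zeta_1=\zeta_2=2J$, and all outcomes are regular. This game has size $2q$, and it has scale $1$ if $d\ge1$.

Let $\mathsf G$ have dimension $d-1$ and size $g\ge2q$. Let $\mathsf H$ have dimension $d$ and scale $\rho$. Define
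$$w=(w^\circ,\Gamma)=\sum_{p\in\mathsf H}n_p\operatorname{sign}(\gamma_p)\,\alpha_p,\qquad\omega=\sum_{p\in\mathsf H}n_p\operatorname{sign}(\gamma_p)\,\beta_p,$$
so that $\Gamma\ge1$ and $\|w^\circ\|_1\le\rho\Gamma$. Set
$$K_1=4g\rho,\qquad K_2=13q^2g^2\rho\,\Gamma,\qquad Y=4qg^2\rho^2 .$$

The *composition* $\mathsf G\triangleright\mathsf H$ has dimension $d$ and the players of both games. Draw independently an outcome of $\mathsf G$ with secret $I$ and point $\xi$, an outcome of $\mathsf H$ with secret $J$ and point $\mu$, and a mask $u$ uniform on $[-Y,Y)$. The new secret is $J$, and the new point is
$$\mu'=(\mu^\circ+K_1\xi,\ \ \mu_d+u+5YI).$$

A player $p\in\mathsf G$ gets
$$\alpha_p'=(K_2\alpha_p,0)-\beta_pw,\qquad\beta_p'=-\beta_p\omega,\qquad\Theta_p'=K_1K_2\Theta_p .$$

A player $p\in\mathsf H$ keeps $\alpha_p$ and $\beta_p$. Let $s_p$ be the number $u+K_1\xi^\top\alpha_p^\circ/\gamma_p$, reduced modulo $2Y$ to $[-Y,Y)$. Let $U_p=\Theta_p+\gamma_ps_p$, the shift being applied to every entry, and let $\mathcal L_p$ be the law of $U_p$. Given the two outcomes, $s_p$ is uniform. Therefore
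$$\text{each single }U_p\text{ is independent of the outcome of }\mathsf G. \tag{8}$$
The player receives a *table* $(U_{p,j})_{j\in Q}$ with $U_{p,I}=U_p$. The other entries are *decoys*, drawn from $\mathcal L_p$ independently of each other and of everything else. Its new list is the concatenation of the lists $U_{p,j}+5Yj\gamma_p$, $j\in Q$.

*Lemma 5.2:* The game $\mathsf G\triangleright\mathsf H$ has scale $g^6\rho$. Its probability of being irregular is at most the sum of those of $\mathsf G$ and $\mathsf H$, plus $1/q$. □

*Proof:* *Scale.* The first $d-1$ coordinates of $\mu'$ are at most $5g^2\rho$ in absolute value. Also $|\mu_d'|\le2Y+5Yh\le3qY=12q^2g^2\rho^2$. Hence
$$|w^\top\mu'|\le(5+12q^2)g^2\rho^2\Gamma\le K_2\rho. \tag{9}$$
For $p\in\mathsf H$, all table entries are bounded by $(\rho^2+Y)|\gamma_p|\le2Y|\gamma_p|$. So the new thresholds are bounded by $3qY|\gamma_p|$.

For $p\in\mathsf G$, the last coordinate of $\alpha_p'$ is $-\beta_p\Gamma$, of absolute value at least $\Gamma$. The other coordinates have $1$-norm at most $K_2g+g\rho\Gamma\le14q^2g^3\rho\Gamma$. The thresholds are bounded by $K_1K_2g=52q^2g^4\rho^2\Gamma$.

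The new value of $\sum_pn_p(|\beta_p|+|\gamma_p|)$ is at most $q\cdot5q\rho+g^2(\Gamma+|\omega|)\le(q+g^2)5q\rho$. All conditions thus hold with scale $14q^2g^3\rho\le g^6\rho$.

*Regularity.* We have $|K_1\xi^\top\alpha_p^\circ/\gamma_p|\le Y/q$. So, with probability at least $1-1/q$, no $s_p$ is changed by the reduction modulo $2Y$. Assume this, and assume that both outcomes are regular.

For $p\in\mathsf H$,
$$\alpha_p^\top\mu'=(\alpha_p^\top\mu+\gamma_ps_p)+5YI\gamma_p,$$
and the term in parentheses is bounded by $(2\rho^2+Y)|\gamma_p|\le2Y|\gamma_p|$. For thresholds from entry $I$, the difference $\alpha_p^\top\mu'-\theta'$ equals the old difference $\alpha_p^\top\mu-\theta$. For thresholds from an entry $j\ne I$, it equals $\gamma_p(5Y(I-j)+e)$ with $|e|\le4Y$. Its absolute value is then at least $1$, and its sign is that of $\gamma_p(I-j)$. Since $\sum_{j\ne I}\operatorname{sign}(I-j)=2I$, we get
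$$\zeta_p'=\zeta_p+2In_p\operatorname{sign}(\gamma_p).$$

For $p\in\mathsf G$ and $\theta\in\Theta_p$,
$$\alpha_p'^\top\mu'-K_1K_2\theta=K_1K_2(\alpha_p^\top\xi-\theta)+K_2\alpha_p^\top\mu^\circ-\beta_pw^\top\mu' .$$
Using (9), each of the last two terms is bounded by $K_2g\rho=K_1K_2/4$. So the difference keeps its sign and has absolute value at least $1$. In particular, $\zeta_p'=\zeta_p$.

Thus the players of $\mathsf H$ contribute $2Iw$ and $2J+2I\omega$ to the two sums in (7). The players of $\mathsf G$ contribute $-2Iw$ and $-2I\omega$. The new outcome is regular. ∎

### B. Rounds Add Under Composition

In a *round*, all players simultaneously broadcast $M$ bits each. Let $\operatorname{dep}(Z,J)$ be the total variation distance between the law of $(Z,J)$ and the product of its marginals. A game is *$(t,\delta)$-hard* if the transcript $\Pi$ of every deterministic $t$-round protocol satisfies $\operatorname{dep}(\Pi,J)\le\delta$. By conditioning on the coins, the same bound then holds for randomized protocols, even with the coins appended to $\Pi$. The elementary game is $(0,0)$-hard.

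*Lemma 5.3:* Let $\mathsf G$ be $(t_1,\delta_1)$-hard, let $\mathsf H$ be $(t_2,\delta_2)$-hard, and let them have $P$ players in total. Put $\varepsilon=P\sqrt{(t_1+1)M/q}$. Then $\mathsf G\triangleright\mathsf H$ is $(t_1+t_2+1,\ \delta_2+2\delta_1+2\varepsilon)$-hard. □

*Proof:* Fix a deterministic protocol, and let $\Pi$ be the transcript of its first $t_1+1$ rounds. Let $\Xi$ consist of the outcome of $\mathsf G$ and the mask $u$. Let $O$ be the outcome of $\mathsf H$. Together they determine all $U_p$.

We compare the real experiment with a *null* experiment. In the latter, $\Xi$ and $O$ are drawn as before, but all table entries, including entry $I$, are independent decoys. We write $\mathbb P_0$ and $\mathbb E_0$ for it. Sums and products over $p$ range over the players of $\mathsf H$.

*Step 1: likelihood ratio.* For a transcript $\pi$, let $\mathcal T_p(\pi)$ be the set of tables on which $p$ sends its messages in $\pi$, given the preceding rounds of $\pi$. The event $\Pi=\pi$ says that each table lies in its set $\mathcal T_p(\pi)$ and that $\Xi$ satisfies a condition depending on $\pi$. For $\mathbb P_0(\pi)>0$, define
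$$\lambda_{p,j}(U,\pi)=\frac{\mathbb P_0(\text{table of }p\in\mathcal T_p(\pi)\mid U_{p,j}=U)}{\mathbb P_0(\text{table of }p\in\mathcal T_p(\pi))}.$$
In the null experiment, this is the density of $U_{p,j}$ given $\Pi=\pi$ with respect to $\mathcal L_p$. The distance between these two laws is therefore
$$\tau_{p,j}(\pi)=\mathbb E_{U\sim\mathcal L_p}\big(1-\lambda_{p,j}(U,\pi)\big)_+ .$$

By independence of the decoys,
$$\mathbb P(\pi\mid\Xi,O)=\mathbb P_0(\pi\mid\Xi,O)\prod_p\lambda_{p,I}(U_p,\pi).$$
Let $\eta$ be the distance between the real and null laws of $(\Xi,O,\Pi)$. Then
$$\eta=\mathbb E_0\Big(1-\prod_p\lambda_{p,I}(U_p,\Pi)\Big)_+\le\mathbb E_0\min\Big\{1,\sum_p\big(1-\lambda_{p,I}(U_p,\Pi)\big)_+\Big\}.$$
In the null experiment, $(I,\Pi)$ depends only on the outcome of $\mathsf G$ and on the tables. By (8), each $U_p$ is independent of $(I,\Pi)$. Conditioning on $(I,\Pi)$ and using Jensen's inequality gives
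$$\eta\le\mathbb E_0\min\Big\{1,\sum_p\tau_{p,I}(\Pi)\Big\}. \tag{10}$$

*Step 2: the index is hidden.* In the null experiment, let $Z$ consist of all tables and the first $t_1$ rounds. Treating the tables as public coins gives a $t_1$-round protocol for $\mathsf G$. Hence $\operatorname{dep}(Z,I)\le\delta_1$.

The messages of the players of $\mathsf H$ in round $t_1+1$ are functions of $Z$. So are all sets $\mathcal T_p(\Pi)$, and thus all $\tau_{p,j}(\Pi)$. Replacing $I$ in (10) by an independent uniform index yields
$$\eta\le\delta_1+\frac1q\sum_{p,j}\mathbb E_0\,\tau_{p,j}(\Pi).$$
The entries $U_{p,j}$ are independent in the null experiment. Their mutual informations with $\Pi$ therefore sum to at most the entropy of $\Pi$, which is at most $P(t_1+1)M$. By Pinsker's inequality, $\sum_{p,j}\mathbb E_0\,\tau_{p,j}^2\le P(t_1+1)M$. The Cauchy–Schwarz inequality, applied to at most $Pq$ terms, now gives $\eta\le\delta_1+\varepsilon$.

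*Step 3: the remaining rounds.* We build a randomized $t_2$-round protocol for $\mathsf H$. The players publicly draw $(\Xi,\Pi)$ from the null law, under which this pair is independent of $O$. Player $p$ computes $U_p$ from $\Xi$ and $\Theta_p$ and places it in entry $I$. It draws its decoys conditionally on its table lying in $\mathcal T_p(\Pi)$, or arbitrarily if that event has probability zero. The players then run the last $t_2$ rounds. Everybody can compute the messages of the players of $\mathsf G$ from $\Xi$.

In the real experiment, given $(\Xi,O,\Pi)$, the tables are independent and have exactly these conditional laws. So the real and simulated laws of the pair (full transcript, $J$) are within distance $\eta$. The simulated pair has dependence at most $\delta_2$. By the triangle inequality, the real pair has dependence at most $\delta_2+2\eta$. ∎

*Lemma 5.4:* Let $S,\kappa\ge1$ be integers, $\Lambda=(2\kappa)^S$ and $q\ge1600\Lambda^5M$. There is a game of dimension $S$ and size $(2q)^{(28\kappa)^S}$ such that:

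(i) it has at most $2\Lambda$ players, with $n_p\le q^{\kappa S+1}$ and $\alpha_p\ne0$;

(ii) it is regular with probability at least $9/10$;

(iii) it is $(\kappa^S,1/10)$-hard. □

*Proof:* Let $\mathsf G_0$ be the elementary game of dimension $0$. Suppose that $\mathsf G_{d-1}$ has size $g\ge2q$. Let $\mathsf H_0$ be the elementary game of dimension $d$, and let $\mathsf H_{l+1}=\mathsf G_{d-1}\triangleright\mathsf H_l$, with a fresh copy of $\mathsf G_{d-1}$ each time. By Lemma 5.2, $\mathsf H_\kappa$ has scale $\rho=g^{6\kappa}$. In particular, its vectors $\alpha_p$ are nonzero.

Obtain $\mathsf G_d$ from $\mathsf H_\kappa$ by replacing each $\beta_p$ with $\beta_p+(5q\rho+1)\gamma_p$, which is nonzero. This does not affect hardness. It preserves regularity, since $\sum_p\zeta_p\gamma_p=0$ in a regular outcome. All quantities in the definition of size are at most $3\rho^2(5q\rho)^2\le g^{24\kappa+4}\le g^{28\kappa}$. This proves the size bound.

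Define $t_0=0$ and $t_d=\kappa(t_{d-1}+1)$, so that $\kappa^d\le t_d\le(2\kappa)^d-1$ for $d\ge1$. By induction, $\mathsf G_d$ has $2(t_d+1)$ players, has $n_p\le q^{\kappa d+1}$, and is irregular with probability at most $t_d/q$. This gives (i) and (ii).

In every composition, the quantity $\varepsilon$ of Lemma 5.3 is at most $\bar\varepsilon=2\Lambda\sqrt{\Lambda M/q}$. Hence $\mathsf G_d$ is $(t_d,\delta_d)$-hard, with $\delta_0=0$ and $\delta_d=2\kappa(\delta_{d-1}+\bar\varepsilon)$. Finally,
$$\delta_S\le2\Lambda\bar\varepsilon=4\sqrt{\Lambda^5M/q}\le1/10 .\qquad∎$$

### C. From Games to Distributed MILPs

*Proposition 5.5:* Let $S,\kappa,D,m\ge1$ be integers, and set $\Lambda=(2\kappa)^S$, $M=16\Lambda Dm$ and $q=M^6+1$. Suppose that either

(a) $N\ge q^{\kappa S+3}$ and $L\ge2$, or

(b) $L\ge q^{\kappa S+3}$ and $N\ge2\Lambda D+1$.

Then there are a tree of depth at most $D+1$ and a family of instances with $|V_i|\le L$ that no algorithm solves in time $D(\kappa^S-1)$. In these instances, (2) has a unique optimal solution. The entries of $c_i,A_i,\bar b$ are integers of $O((28\kappa)^S\log q)$ bits, with an absolute implied constant. □

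*Proof:* The number $q$ is odd, and $1600\Lambda^5M\le q\le2^M$ because $M\ge16\Lambda\ge32$. Take the game of Lemma 5.4, and let $g$ be its size.

*The instances.* For each player $p$ and each entry $\theta$ of $\Theta_p$, create a binary variable with
$$\text{resource column }-2\alpha_p,\qquad\text{cost }2[\theta]+4g\,\alpha_p^\top\mathbf 1,$$
where $[\theta]$ is a nearest integer. Put $\bar b=-\sum_pn_p\alpha_p$ and $b=\bar b+\sigma$. Only the costs depend on the outcome. The entries of $c_i,A_i,\bar b$ are $O(g^2)$. The family consists of the instances given by regular outcomes.

*The tree.* For each player, attach to a root a path of $D$ agents, and call its far end the *gateway*. In case (a), give each variable of the player to a separate agent attached to the gateway. Then $|V_i|\le2$, and at most $2\Lambda(q^{\kappa S+1}+D)+1\le N$ agents are used.

In case (b), give all variables of the player to the gateway. Their columns are equal, so $V_i$ is the vertex set of a zonotope of dimension at most two with $n_p$ generators. Hence $|V_i|\le2n_p\le L$.

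In both cases, attach any further agents to the root. Agents without variables have $X_i=\{0\}$.

*The optimal allocation.* Consider a regular outcome, and put $\mu^\star=\mu+2g\mathbf 1>0$. At this price, the reduced cost of the variable $(p,\theta)$ is $2([\theta]-\alpha_p^\top\mu)$. By (7), it is nonzero and has the sign of $\theta-\alpha_p^\top\mu$. So the Lagrangian has a unique minimizer $x^\star$, in which $(\zeta_p+n_p)/2$ variables of player $p$ equal one. Its resource use is
$$-\sum_p(\zeta_p+n_p)\alpha_p=\bar b .$$
Thus $x^\star$ is the unique optimal solution of (2).

If $y$ is an optimal allocation, the minimizers defining $p_i(y_i)$ form an optimal solution of (2). Hence $y_i\ge A_ix_i^\star$ for all $i$, with equality because both sides sum to $\bar b$. The allocations of the agents holding the variables of $p$ therefore sum to $-(\zeta_p+n_p)\alpha_p$. Since $\alpha_p\ne0$, they determine $\zeta_p$.

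*The simulation.* Suppose that an algorithm solves the family in time $D(\kappa^S-1)$. Player $p$ simulates its gateway and the leaves attached to it. All remaining agents have public data, so their states are determined by the coins and by the messages that the gateways send toward the root.

Gateways are at distance $2D$ from each other. Hence, within a block of $D$ steps, no gateway is influenced by what another one sends in that block. Each player can thus simulate a block on its own, and then broadcast the $Dm\le M$ bits that its gateway sent toward the root. The whole run takes $\kappa^S-1$ rounds.

In one more round, each player broadcasts the value of $\zeta_p\beta_p$ modulo $q$ indicated by its outputs. If the outcome is regular and the algorithm succeeds, these values determine $J$, by (7) and because $q$ is odd. So the transcript yields $J$ with probability at least $9/20$. By Lemma 5.4(iii), this probability is at most $1/q+1/10$, a contradiction. ∎

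*Proof of Theorem 5.1:* Take $C=800S^2$ and $\kappa=\lfloor k/(400S^2)\rfloor\ge2$. Since $m\ge2$ and $\kappa,D\le m$, Proposition 5.5 has $M\le m^{2S+6}$ and $q\le m^{49S}$. Therefore
$$q^{\kappa S+3}\le m^{196\kappa S^2}\le m^{k/2}=\sqrt{NL}\le\max\{N,L\}.$$
Also $2\Lambda D+1\le Dk^S\le N$. Hence (a) holds if $N\ge L$, in particular if $L=2$, and (b) holds otherwise. We obtain $T>D(\kappa^S-1)\ge cDk^S$. The bit length is $O(k^S\log m)=O(\log^S(NL))$. ∎

*Remark 5.6 (Growing $S$):* No algorithm finds an optimal allocation for all binary agents on trees of depth two in time polynomial in $S$ and $\log N$, with message length polynomial in $S$, $\log N$ and the bit length of the data. Indeed, apply Proposition 5.5(a) with $\kappa=2$, $D=1$, $m=2^{S^2}$ and $N=q^{2S+3}$. Then $\log N=O(S^3)$ and the bit length is $2^{O(S)}$, with absolute constants. For large $S$ such messages fit in $m$ bits, yet at least $2^S$ steps are needed. □

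## VI. Conclusions

For a fixed number $S$ of coupling constraints and a feasible restricted convexification, we replaced the unspecified convergence time of [1] by $O((\log(NL)/\log m)^S)$ aggregations of $O(m)$ numbers, for $m\ge\log^5(NL)$. The uniqueness assumption and the large parameters are no longer needed. On the trees of Theorem 5.1, no algorithm improves the resulting time by more than a constant factor.

The lower bound concerns exact optimal allocations, and does not apply to methods that only seek a feasible or approximately optimal point. We have not shown that the factor $\lceil N/\nu\rceil$ for general time-varying networks is necessary.
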